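\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\arccosh}{arccosh}
\allowdisplaybreaks

\title{An Alternating Ritz Method with the Optimal Deterministic Contraction Rate for the Dominant Eigenpairs of Real Skew-Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a real skew-symmetric matrix whose two largest distinct singular values have ratio $g>1$. Zheng's power-like method needs no spectral information, and with $N$ matrix-vector products it reduces the tangent of the angle to the dominant invariant subspace by the factor $g^{-N}$ from every initial vector not orthogonal to that subspace. The Lanczos Ritz vector has no better guarantee of this uniform kind. We determine the best possible one. We propose a parameter-free, structure-preserving method that combines the Ritz vectors with alternating signs. In exact arithmetic and for odd $N\ge7$, its factor is less than one and at most $120g^2\,T_N(g^2)^{-1/2}$, where $T_N$ is the Chebyshev polynomial. Conversely, over all skew-symmetric matrices of a given order at least $4N+8$, no deterministic method using $N$ products has a factor below $T_N(g^2)^{-1/2}$, even if it is told $g$. The optimal rate per product is therefore $(g^2+\sqrt{g^4-1})^{-1/2}$. For $g=1+\gamma$ with small $\gamma$, it is about $1-\sqrt{\gamma}$, against $1-\gamma$ for the power-like method.
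\end{abstract}

\section{Introduction}
We are concerned with the dominant eigenpairs of the problem
\begin{equation}\label{pro}
Sx=\lambda x,\qquad S=-S^T\in\mathbb{R}^{n\times n},
\end{equation}
when $S$ is large and is accessed through matrix-vector products. Let $\sigma_1>\sigma_2>0$ be the two largest distinct singular values of $S$, and put $g=\sigma_1/\sigma_2$. Let $\X$ be the real invariant subspace belonging to the dominant eigenvalues $\pm\mi\sigma_1$. For a unit initial vector $q_0\not\perp\X$, let $x_e$ be its normalized orthogonal projection onto $\X$, and let $x_o=Sx_e/\sigma_1$. Then $(x_o\pm\mi x_e)/\sqrt2$ are unit eigenvectors for $\pm\mi\sigma_1$. Throughout, arithmetic is exact, $S$ may be singular, $\pm\mi\sigma_1$ may be multiple, and $T_m$ is the Chebyshev polynomial of the first kind of degree $m$.

Zheng \cite{Zheng} proposes the skew-symmetric power-like (SSP) method, which multiplies by $S$ and $S^T$ in turn. The main theorem of \cite{Zheng} shows that its iterates satisfy
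\begin{equation}\label{ssp}
\tan\angle(q_{2k},x_e)\le g^{-2k}\tan\angle(q_0,x_e),\qquad
\tan\angle(q_{2k+1},x_o)\le g^{-2k-1}\tan\angle(q_0,x_e),
\end{equation}
and that its eigenvalue error is $O(g^{-4k})$. The method uses no spectral information, and the factors in \eqref{ssp} hold however poor $q_0$ is. We call such a bound a \emph{uniform contraction}. Its weakness is the rate: if $g=1+\gamma$, the number of products needed to halve the bound is of order $1/\gamma$.

The known accelerations give up one of these two properties. Chebyshev iteration \cite{Saad} has the uniform factor $1/T_N(g)$ after $N$ products, but it must be given $\sigma_2$, as must the optimally tuned momentum method \cite{DeSa}. The methods of \cite{Austin,Rabbani} estimate this parameter during the run; we know of no accelerated uniform contraction for them. The parameter-free gradient method of Lu, Diakonikolas and Wang \cite{Lu} has the complexity of the power method. The skew-symmetric Lanczos bidiagonalization method of Huang and Jia \cite{Huang} needs no parameters and has error bounds of Kaniel--Paige--Saad type \cite{Parlett,Saad}, whose rate is sharp in the symmetric case \cite{Li}. For the Ritz vector these bounds control the \emph{sine} of the error, and they are void when $q_0$ is poor. Knyazev's Chebyshev contraction estimate \cite{Knyazev} assumes that the initial Rayleigh quotient has already passed the second eigenvalue. Indeed, the uniform factor of the Ritz vector is no smaller than that in \eqref{ssp}; see Remark~\ref{ritzslow}, and \cite{KS,NZ} for sharp Ritz vector estimates.

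In this paper we find how far \eqref{ssp} can be improved. We propose the skew-symmetric alternating Ritz (SSAR) method. It is real, structure-preserving and parameter-free, and with $N=2k+1\ge7$ products it replaces $g^{-2k}$ in \eqref{ssp} by
\begin{equation}\label{kappa}
\kappa_k(g)=\frac{30}{T_{k-1}(g^2)+29}
\end{equation}
for every $g>1$ and every $q_0\not\perp\X$ (Theorem~\ref{main}). We then prove that, for $n\ge4N+8$, no deterministic method with $N$ products has a uniform factor below $T_N(g^2)^{-1/2}$ (Theorem~\ref{lower}). The upper and lower bounds differ by a factor of at most $120g^2$, whatever $N$ is. The resulting rates of uniform contraction per product, as $N\to\infty$, are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Method & Rate & $g=1+\gamma$, $\gamma\to0$\\
\hline
SSP & $g^{-1}$ & $1-\gamma$\\
Lanczos Ritz vector & at least $g^{-1}$ & at least $1-\gamma$\\
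SSAR, and the lower bound & $(g^2+\sqrt{g^4-1})^{-1/2}$ & $1-\sqrt{\gamma}$\\
Chebyshev iteration, given $\sigma_2$ & $(g+\sqrt{g^2-1})^{-1}$ & $1-\sqrt{2\gamma}$\\
\hline
\end{tabular}
\end{center}
Thus square-root acceleration of \eqref{ssp} is possible without spectral information, and for small gaps the price of not knowing $\sigma_2$ is a factor $\sqrt2$ in the number of products. These are worst-case statements over $q_0$. For one fixed $q_0$ and $k\to\infty$, the classical bound for the Ritz vector decays faster than \eqref{kappa}. The SSAR method computes that vector too, and Remark~\ref{tradeoff} shows that no single output can have both guarantees.

Several ingredients are classical. Restarting from a combination of Ritz vectors is discussed in \cite{Saad}, and our choice of signs comes from the proof of the extremal property of $T_m$ \cite{Rivlin}. The lower bound uses a resisting oracle in the manner of Nemirovsky \cite{Nemirovsky} and of Carmon et al.\ \cite{Carmon}. The eigenvector lower bounds in \cite{Bakshi,Simchowitz} cover randomized methods, but they concern the number of products up to constant factors and do not separate the last two rows of the table.

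Section~\ref{pre} collects facts on Ritz pairs. Section~\ref{method} presents the SSAR method and its convergence, and Section~\ref{opt} proves its optimality. Section~\ref{exam} evaluates the bounds on an example, and Section~\ref{con} concludes.

\section{Preliminaries}\label{pre}
Put $A=S^TS$ and
\[
\lambda_1=\sigma_1^2,\quad \lambda_2=\sigma_2^2,\quad G=g^2,\quad w=(x_e^Tq_0)^2,\quad t=\tan\angle(q_0,x_e)=\sqrt{(1-w)/w}.
\]
For every polynomial $P$, the projection of $P(A)q_0$ onto $\X$ is $\sqrt w\,P(\lambda_1)x_e$. The spectrum of $A$ on $\X^\perp$ lies in $[0,\lambda_2]$.

The skew-symmetric Lanczos process \cite{Greif,Huang} starts from $p_0=q_0$, $p_{-1}=0$, $\beta_0=0$, and generates orthonormal vectors by
\begin{equation}\label{lanczos}
\beta_jp_j=Sp_{j-1}+\beta_{j-1}p_{j-2},\qquad j=1,\ldots,2k+1,
\end{equation}
where $\beta_j\ge0$ is the norm of the right-hand side. If some $\beta_j$ vanishes, the even-numbered vectors found so far span an invariant subspace of $A$ containing $x_e$, and the Rayleigh--Ritz procedure gives $(\lambda_1,x_e)$ exactly. In the analysis we therefore assume that no $\beta_j$ vanishes.

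Let $P_e=(p_0,p_2,\ldots,p_{2k})$ and $P_o=(p_1,p_3,\ldots,p_{2k+1})$. Then $SP_e=P_oB$, where $B$ is upper bidiagonal with diagonal $\beta_1,\beta_3,\ldots,\beta_{2k+1}$ and superdiagonal $-\beta_2,\ldots,-\beta_{2k}$. The columns of $P_e$ span $\mathcal K={\rm span}\{q_0,Aq_0,\ldots,A^kq_0\}$, and $P_e^TAP_e=B^TB$ is unreduced tridiagonal. Hence the Ritz pairs $(\theta_j,y_j)$ of $A$ on $\mathcal K$, with $\|y_j\|=1$, can be labeled and signed so that
\begin{equation}\label{ritz}
\theta_1>\theta_2>\cdots>\theta_{k+1}>0,\qquad q_0=\sum_{j=1}^{k+1}c_jy_j,\quad c_j>0.
\end{equation}
Let $\ell_1,\ldots,\ell_{k+1}$ be the Lagrange basis polynomials for the nodes $\theta_j$, and define
\[
a=\frac{\theta_1}{\theta_2},\quad b=\frac{\lambda_1}{\theta_1},\quad L=\ell_1(\lambda_1),\quad M=\sum_{j=2}^{k+1}|\ell_j(\lambda_1)|,\quad \alpha=\angle(y_1,x_e).
\]
The following facts are standard.

\begin{proposition}\label{basic}
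With this notation,
\begin{enumerate}
\item $b\ge1$, $ab\ge G$ and $L\ge1$;
\item $(-1)^{j-1}c_j\,x_e^Ty_j=\sqrt w\,|\ell_j(\lambda_1)|$, and in particular $\cos\alpha=\sqrt w\,L/c_1$;
\item $\sin^2\alpha\le\dfrac{\lambda_1-\theta_1}{\lambda_1-\lambda_2}=\dfrac{1-1/b}{1-1/G}$;
\item if $P$ has degree at most $k$ and $|P|\le1$ on $[0,\theta_2]$, then $|P(\lambda_1)-P(\theta_1)L|\le M$.
\end{enumerate}
\end{proposition}

\begin{proof}
On the smallest $A$-invariant subspace containing $q_0$, the eigenvalue $\lambda_1$ is simple. Interlacing gives $\theta_1\le\lambda_1$ and $\theta_2\le\lambda_2$, which yields item 1 and $(-1)^{j-1}\ell_j(\lambda_1)\ge0$. For $\deg P\le k$ we have $P(A)q_0=\sum_jP(\theta_j)c_jy_j$. Hence $c_jy_j=\ell_j(A)q_0$, and item 2 follows. Item 3 follows from $\theta_1\le\lambda_1\cos^2\alpha+\lambda_2\sin^2\alpha$, and item 4 from $P(\lambda_1)=\sum_jP(\theta_j)\ell_j(\lambda_1)$.
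\end{proof}

\begin{rem}\label{ritzslow}
The Ritz vector $y_1$ does not improve \eqref{ssp}. Let $S$ have the distinct singular values $g>1>s_1>\cdots>s_k>0$. Let the squared components of $q_0$ in the corresponding invariant subspaces be $w$, $(1-w)(1-\eta)$, and $(1-w)\eta/k$ for each $s_j$. As $w\to0$, the Ritz values tend to $1,s_1^2,\ldots,s_k^2$ and $c_1^2\to1-\eta$. By item 2,
\[
\frac{\tan\alpha}{t}\longrightarrow\sqrt{1-\eta}\,\prod_{j=1}^k\frac{1-s_j^2}{g^2-s_j^2},
\]
which is arbitrarily close to $g^{-2k}$ when $\eta$ and the $s_j$ are small.
\end{rem}

\section{A skew-symmetric method combining Ritz vectors with alternating signs}\label{method}

In Remark~\ref{ritzslow}, the Ritz vector settles on the second eigenvector, and the information on $x_e$ carried by $y_2,\ldots,y_{k+1}$ is discarded. Item 2 of Proposition~\ref{basic} shows how to keep it. Although $x_e$ is unknown, the signs of the numbers $x_e^Ty_j$ are known, and their contributions add up if the signs in \eqref{ritz} are made to alternate. On the other hand, if $y_1$ is already close to $x_e$, the other Ritz vectors are mostly error and must be damped. Algorithm~\ref{alg} balances these two needs through the computable ratio $\theta_1/\theta_2$. It uses $2k+1$ products with $S$.

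\begin{algorithm}[ht]
\caption{The SSAR method, $k\ge3$}\label{alg}
\begin{enumerate}
\item Run \eqref{lanczos} from $q_0$. If it breaks down, return $\hat q_e=x_e$, $\hat q_o=x_o$ and $\rho=\sigma_1$.
\item Obtain $\theta_j$, $c_j$ and $y_j$ in \eqref{ritz} from the singular value decomposition of $B$.
\item Set $\eps=2/\big(1+T_{k-1}(\theta_1/\theta_2)\big)$.
\item Set $\displaystyle \hat q_e=\sqrt{1-\eps^2(1-c_1^2)}\;y_1+\eps\sum_{j=2}^{k+1}(-1)^{j-1}c_jy_j$.
\item Set $\hat q_o=S\hat q_e/\|S\hat q_e\|$, using $SP_e=P_oB$, and set $\rho=\sqrt{\theta_1}$.
\end{enumerate}
\end{algorithm}

The analysis needs three lemmas. The first supplies our test polynomials, by truncating a geometric series in the spirit of the Bernstein--Szeg\H{o} construction \cite{Szego}.

\begin{lemma}\label{poly}
Let $m\ge1$ be an integer, $z>1$, and $r=(\sqrt z-\sqrt{z-1})^2$. Then $1-r\le2\sqrt{1-1/z}$, and there is a real polynomial $V$ of degree at most $m$, with the parity of $m$, such that
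\begin{align}
(1-s^2/z)V(s)^2&\le1&&(-1\le s\le1),\label{V1}\\
V(s)&\ge(1+r+\cdots+r^m)\,T_m(s)&&(1\le s\le\sqrt z).\label{V2}
\end{align}
\end{lemma}

\begin{proof}
We have $z=(1+r)^2/(4r)$, so $\sqrt{1-1/z}=(1-r)/(1+r)\ge(1-r)/2$. Take
\[
V=\frac{1+r}{1+r^{m+1}}\sum_{j=0}^mr^j\,T_{|m-2j|}.
\]
At $s=\cos\phi$, the sum is the real part of $e^{\mi m\phi}\big(1-(re^{-2\mi\phi})^{m+1}\big)/(1-re^{-2\mi\phi})$. Since $|1-re^{-2\mi\phi}|^2=(1+r)^2(1-s^2/z)$, this proves \eqref{V1}. If $s=\cosh\psi\le\sqrt z$ with $\psi\ge0$, then $e^{-2\psi}\ge r$, and
\[
T_{|m-2j|}(s)=\cosh(m\psi-2j\psi)\ge e^{-2j\psi}\cosh(m\psi)\ge r^jT_m(s).
\]
Therefore
\[
\frac{V(s)}{T_m(s)}\ge\frac{1+r}{1+r^{m+1}}\cdot\frac{1-r^{2m+2}}{1-r^2}=\frac{1-r^{m+1}}{1-r},
\]
which is \eqref{V2}.
\end{proof}

The second lemma is the usual Kaniel--Paige--Saad argument, applied to this polynomial.

\begin{lemma}\label{value}
It holds that
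\begin{equation}\label{bb}
b-1\le\frac{4(1-1/G)}{T_{2k}(g)^2-1}\,t^2.
\end{equation}
\end{lemma}

\begin{proof}
Take $V$ from Lemma~\ref{poly} with $m=2k$ and $z=G$. Then $P(\lambda)=V(\sqrt{\lambda/\lambda_2})$ is a polynomial of degree at most $k$. On $[0,\lambda_2]$ we have
\[
(\theta_1-\lambda)P(\lambda)^2\le\theta_1(1-\lambda/\lambda_1)P(\lambda)^2\le\theta_1.
\]
The vector $v=P(A)q_0$ lies in $\mathcal K$, so
\[
0\le v^T(\theta_1I-A)v\le-w(\lambda_1-\theta_1)P(\lambda_1)^2+(1-w)\theta_1.
\]
Thus $b-1\le t^2/P(\lambda_1)^2$. Since $T_{2k}(g)=(r^{-k}+r^k)/2$, inequality \eqref{V2} gives
\[
P(\lambda_1)\ge\frac{1-r^{2k}}{1-r}\cdot\frac{r^{-k}}2=\frac{\sqrt{T_{2k}(g)^2-1}}{1-r}\ge\frac{\sqrt{T_{2k}(g)^2-1}}{2\sqrt{1-1/G}}.\qedhere
\]
\end{proof}

For the rest of the section, put
\[
d=k-1\ge2,\qquad \omega=\cos^2\frac{\pi}{2d},\qquad \chi(z)=\frac{z-1}{z-\omega}\quad(z\ge1).
\]
The number $\sqrt\omega$ is the largest zero of $T_d$, and $\chi$ is increasing. Concavity of the sine on $[0,\pi/4]$ and the inequality $\cos s\ge1-s^2/2$ give
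\begin{equation}\label{omega}
\frac2{d^2}\le1-\omega\le\frac{\pi^2}{4d^2},\qquad \sqrt\omega\ge\frac d{d+1}.
\end{equation}
If $z=\cosh\psi$, then $(z-1)/(1-\omega)\ge2d^2\psi^2/\pi^2\ge(d\psi)^2/5$. Hence
\begin{equation}\label{chi}
\chi(z)\ge\frac{(\arccosh T_d(z))^2}{5+(\arccosh T_d(z))^2}.
\end{equation}

The third lemma is the main step. It bounds the gain from the alternating signs that survives the damping. The bounds \eqref{E2} and \eqref{E3} do not depend on $a$, although $\eps$ is exponentially small in $d$.

\begin{lemma}\label{gain}
With $\eps=2/(1+T_d(a))$, we have
\begin{align}
\frac{L+\eps M}{\eps}&\ge\frac{1+T_d(G)}2,\label{E1}\\
L+\eps M&\ge1+\frac15\,\chi(b)\,T_d(b),\label{E2}\\
\frac{\eps M}{L}&\ge\frac15\,\chi(b).\label{E3}
\end{align}
\end{lemma}

\begin{proof}
Apply item 4 of Proposition~\ref{basic} to $T_d(2\lambda/\theta_2-1)$. Since $\eps T_d(2a-1)\ge1$,
\[
T_d(2ab-1)\le T_d(2a-1)L+M\le T_d(2a-1)(L+\eps M).
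\]
Let $s_j$ run over the zeros of $T_d$. The function $T_d(2z-1)/T_d(z)=\prod_j\big(2-\frac{1-s_j}{z-s_j}\big)$ increases for $z\ge1$. Therefore
\[
L+\eps M\ge\frac{T_d(ab)}{T_d(a)}\ge\frac{1+T_d(ab)}{1+T_d(a)},
\]
and \eqref{E1} follows from $ab\ge G$.

Next take $V$ and $r$ from Lemma~\ref{poly} with $m=d$ and $z=ab=\lambda_1/\theta_2$. Put $\Sigma=1+r+\cdots+r^d$ and $Q(\lambda)=V(\sqrt{\lambda/\theta_2})^2$. Then $Q$ is a polynomial of degree at most $k-1$, and
\[
0\le(1-\lambda/\theta_1)Q(\lambda)\le(1-\lambda/\lambda_1)Q(\lambda)\le1\qquad(0\le\lambda\le\theta_2).
\]
Apply item 4 to $1-2(1-\lambda/\theta_1)Q(\lambda)$ and to $(1-\lambda/\lambda_1)Q(\lambda)$, and use \eqref{V2}. This gives
\begin{equation}\label{LM}
L+M\ge1+2(b-1)\Sigma^2\,T_d(\sqrt{ab})^2,\qquad
\frac ML\ge\frac{b-1}b\,\Sigma^2\,T_d(\sqrt a)^2.
\end{equation}

We estimate the factors in \eqref{LM}. The $k$ terms of $\Sigma$ decrease, so $r^d\le\Sigma/k$, and
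\[
\frac1\Sigma=1-r\,\frac{\Sigma-r^d}{\Sigma}\le\frac1k+\frac dk(1-r)\le\sqrt{1-\omega}+2\sqrt{\omega\Big(1-\frac1{ab}\Big)}
\]
by \eqref{omega} and Lemma~\ref{poly}. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{Sigma}
\Sigma^2\ge\frac{ab}{5(ab-\omega)}.
\end{equation}
For any $z\ge1$, pairing the zeros $\pm s_j$ gives
\begin{equation}\label{pair}
\frac{T_d(\sqrt{az})^2}{T_d(a)T_d(z)}=\prod_{s_j>0}\frac{(az-s_j^2)^2}{(a^2-s_j^2)(z^2-s_j^2)}\ge\frac{(az-\omega)^2}{(a^2-\omega)(z^2-\omega)},
\end{equation}
because in each factor the numerator exceeds the denominator by $s_j^2(a-z)^2$. Moreover, $T_d(a)-1\ge d^2(a-1)$ and \eqref{omega} imply
\[
\eps T_d(a)=1+\frac{T_d(a)-1}{T_d(a)+1}\ge1+\frac{a-1}{a-\omega}\ge1+\frac{\omega(a-1)}{a(a-\omega)}=\frac{a^2-\omega}{a(a-\omega)}.
\]
Together with \eqref{pair}, this shows that
\begin{equation}\label{damp}
\eps\,T_d(\sqrt{az})^2\ge\frac{(az-\omega)^2}{a(a-\omega)(z^2-\omega)}\,T_d(z)\qquad(z\ge1).
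\end{equation}

Write $L+\eps M=(1-\eps)L+\eps(L+M)$, where $\eps\le1\le L$. By \eqref{LM}, \eqref{Sigma} and \eqref{damp} with $z=b$,
\[
L+\eps M\ge1+\frac{2b(b-1)}{5(b^2-\omega)}\cdot\frac{ab-\omega}{a-\omega}\,T_d(b).
\]
Since $ab\ge a$ and $2b(b-\omega)\ge b^2-\omega$, this proves \eqref{E2}. In the same way, with $z=1$,
\[
\frac{\eps M}L\ge\frac{(b-1)(a-\omega)}{5(ab-\omega)(1-\omega)}.
\]
This proves \eqref{E3}, because $(a-\omega)(b-\omega)-(ab-\omega)(1-\omega)=\omega(a-1)(b-1)\ge0$.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{main}
Let $S$ be real skew-symmetric with $g=\sigma_1/\sigma_2>1$, let $q_0\not\perp\X$ be a unit vector, and let $k\ge3$. The vectors $\hat q_e,\hat q_o$ computed by Algorithm~\ref{alg} are orthonormal and satisfy
\begin{align}
\tan\angle(\hat q_e,x_e)&\le\kappa_k(g)\tan\angle(q_0,x_e),\label{even}\\
\tan\angle(\hat q_o,x_o)&\le g^{-1}\kappa_k(g)\tan\angle(q_0,x_e),\label{odd}
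\end{align}
where $\kappa_k(g)<1$ is given by \eqref{kappa}. Moreover, with $t=\tan\angle(q_0,x_e)$,
\begin{align}
\sin^2\angle(\hat q_e,x_e)&\le\frac{8t^2}{T_{2k}(g)^2-1}+\frac4{(1+T_{k-1}(g^2))^2},\label{sine}\\
0\le\sigma_1-\rho&\le\frac{4(\sigma_1-\sigma_2)}{T_{2k}(g)^2-1}\,t^2.\label{rho}
\end{align}
\end{theorem}

\begin{proof}
The vector $\hat q_e$ has unit length since $\sum_jc_j^2=1$, and $\hat q_e^TS\hat q_e=0$ since $S$ is skew-symmetric. Put
\[
\varphi=\angle(\hat q_e,x_e),\qquad D=T_d(G),\qquad \Gamma=\frac1{\kappa_k(g)}=1+\frac{D-1}{30},
\]
and let $\tau^2=c_1^{-2}-1$ and $R=\sqrt{1+(1-\eps^2)\tau^2}\ge1$. The coefficient of $y_1$ in $\hat q_e$ is $Rc_1$. By item 2 of Proposition~\ref{basic},
\begin{equation}\label{cos}
\cos\varphi=\sqrt w\,(RL+\eps M).
\end{equation}
In particular $\sin\varphi\le\sqrt{1-w}$, and so
\begin{equation}\label{K1}
\tan\varphi\le\frac t{RL+\eps M}.
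\end{equation}
We need a second bound for the case in which $y_1$ is accurate. Item 2 also gives
\[
\frac1w=\frac{L^2(1+\tau^2)}{\cos^2\alpha}=\frac{L^2(R^2+\eps^2\tau^2)}{\cos^2\alpha}.
\]
The first form and $L\ge1$ imply $L^2\tau^2/\cos^2\alpha\le t^2-\tan^2\alpha$. Insert the second form in \eqref{cos} and set $F=1+\eps M/(RL)$. Using \eqref{E1}, we obtain
\begin{align}
\tan^2\varphi&=\frac1{F^2\cos^2\alpha}-1+\frac{\eps^2}{(RL+\eps M)^2}\cdot\frac{L^2\tau^2}{\cos^2\alpha}\notag\\
&\le\frac1{F^2\cos^2\alpha}-1+\frac4{(1+D)^2}\,(t^2-\tan^2\alpha).\label{K2}
\end{align}
We prove $\tan\varphi\le t/\Gamma$ in three cases.

\emph{Case 1: $D\le3$.} If $R\ge\Gamma$, then \eqref{K1} suffices. So assume $R<\Gamma\le16/15$. The function $(\cosh s-1)/s^2$ increases for $s>0$, and $(\arccosh3)^2>3$. Hence $(\arccosh D)^2\ge\frac32(D-1)$, and \eqref{chi} gives $\chi(G)\ge\frac3{16}(D-1)$. We also have $\chi(b)\ge\chi(G)\sin^2\alpha$. This is clear if $b\ge G$, while for $b<G$ item 3 of Proposition~\ref{basic} gives
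\[
\chi(b)=\frac{1-1/b}{1-\omega/b}\ge\frac{1-1/b}{1-\omega/G}=\chi(G)\,\frac{1-1/b}{1-1/G}\ge\chi(G)\sin^2\alpha.
\]
By \eqref{E3},
\[
F-1\ge\frac{15}{16}\cdot\frac15\cdot\frac3{16}(D-1)\sin^2\alpha\ge(\Gamma-1)\sin^2\alpha.
\]
Thus $F\ge\cos^2\alpha+\Gamma\sin^2\alpha$, and convexity of $s^{-2}$ yields $F^{-2}\le\cos^2\alpha+\Gamma^{-2}\sin^2\alpha$. Since $(1+D)/2\ge\Gamma$, the right-hand side of \eqref{K2} is at most
\[
\Gamma^{-2}\tan^2\alpha+\Gamma^{-2}(t^2-\tan^2\alpha)=t^2/\Gamma^2.
\]

\emph{Case 2: $D>3$ and $T_d(b)\ge2D/3$.} Here $T_d(b)>2$. As $(\arccosh2)^2>5/3$, inequality \eqref{chi} gives $\chi(b)\ge1/4$. By \eqref{E2}, $L+\eps M\ge1+D/30>\Gamma$, and \eqref{K1} suffices.

\emph{Case 3: $D>3$ and $T_d(b)<2D/3$.} Here $b<G$. Put $\zeta=\arccosh G$, $\xi=\arccosh(2G-1)$ and $u=d\sqrt{(G-1)/(G+1)}$. Convexity of $T_d$ on $[1,\infty)$ gives
\[
\frac D3\le T_d'(G)(G-b)\le\frac{dD\,(G-b)}{\sqrt{G^2-1}},\qquad\text{so}\qquad\frac{G-1}{G-b}\le3u.
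\]
Also,
\[
\xi-\zeta=\int_G^{2G-1}\frac{ds}{\sqrt{s^2-1}}\ge\frac12\sqrt{\frac{G-1}G}\ge\frac u{2d}.
\]
Consequently $T_{2k}(g)^2-1=\sinh^2(k\xi)\ge\sinh^2(d\zeta+u/2)\ge e^u(D^2-1)$. By item 3 of Proposition~\ref{basic} and Lemma~\ref{value},
\[
\tan^2\alpha\le\frac{b-1}{1-b/G}\le\frac{G-1}{G-b}\cdot\frac{4t^2}{T_{2k}(g)^2-1}\le\frac{12ue^{-u}}{D^2-1}\,t^2\le\frac{4.5}{D^2-1}\,t^2.
\]
Since $F\ge1$, inequality \eqref{K2} now gives
\[
\Gamma^2\tan^2\varphi\le\frac{(D+29)^2}{900}\left(\frac{4.5}{D^2-1}+\frac4{(D+1)^2}\right)t^2.
\]
The coefficient of $t^2$ decreases in $D$ and equals $832/900$ at $D=3$. This completes the proof of \eqref{even}.

The matrix $S$ maps $x_e$ to $\sigma_1x_o$, and it maps $\X^\perp$ into itself with norm $\sigma_2$. Hence \eqref{odd} follows from \eqref{even}.

To prove \eqref{sine}, let $\delta=(\lambda_1-\theta_1)/(\lambda_1-\lambda_2)$. Lemma~\ref{value} gives $\delta\le4t^2/(T_{2k}(g)^2-1)$, so we may assume $\delta<1$. The function $f(z)=4/(1+T_d(z))^2$ is decreasing and convex on $[1,\infty)$, because all zeros of $1+T_d$ are real and less than one. Since $a\ge\theta_1/\lambda_2=\delta+(1-\delta)G$, we get $\eps^2=f(a)\le\delta+f(G)$. By \eqref{cos}, $\cos^2\varphi\ge R^2c_1^2\cos^2\alpha\ge(1-\eps^2)\cos^2\alpha$. Therefore $\sin^2\varphi\le\sin^2\alpha+\eps^2\le2\delta+f(G)$, which proves \eqref{sine}.

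Finally, $0\le\sigma_1-\rho=\rho(\sqrt b-1)\le\sigma_1(b-1)/2$ and $\sigma_1(1-1/G)\le2(\sigma_1-\sigma_2)$. So \eqref{rho} follows from \eqref{bb}.
\end{proof}

\begin{rem}
The approximate eigenpairs $\big(\pm\mi\rho,(\hat q_o\pm\mi\hat q_e)/\sqrt2\big)$ preserve the structure in the sense of \cite{Zheng}. The number $\rho$ is the ordinary Lanczos approximation to $\sigma_1$. In \eqref{sine}, the only term that depends on $q_0$ decays at the full Lanczos rate.
\end{rem}

\begin{rem}\label{compare}
For $1\le j\le d$ we have $T_d^{(j)}(1)=\prod_{i<j}\frac{d^2-i^2}{2i+1}\ge d\prod_{i<j}(d-i)$, where $i$ starts at zero. Taylor expansion at $1$ gives $T_d(G)-1\ge d(G^d-1)$. Hence, for $k\ge32$,
\[
\kappa_k(g)<g^{-2(k-1)}\qquad\text{for all }g>1.
\]
With one additional iteration, the new factor is thus smaller than that of \eqref{ssp} for all gaps at once. Item 3 of Theorem~\ref{lower} shows that such a comparison is impossible without an additional product.
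\end{rem}

\begin{rem}
The projection of $\hat q_e$ onto $\X$ is a positive multiple of $x_e$. We may therefore fix $k$, store $O(k)$ vectors, and restart from $\hat q_e$. Every cycle, including the first, then reduces the tangent by the factor $\kappa_k(g)\le\big(1+(k-1)^2(g^2-1)/30\big)^{-1}$.
\end{rem}

\section{Optimality of the SSAR method among deterministic methods}\label{opt}

Fix $N\ge1$ and $n\ge4N+8$. An \emph{$N$-product method} is any deterministic procedure that receives $q_0$, asks for $Sz_1,\ldots,Sz_N$, and returns a nonzero $z\in\mathbb R^n$. The vectors $z_j\in\mathbb R^n$ and $z$ may depend in any way on $q_0$ and on the earlier answers; they need not lie in a Krylov subspace. The uniform factor of the method is
\[
\RR(g)=\sup\frac{\tan\angle(z,\X)}{\tan\angle(q_0,\X)}\in[0,\infty].
\]
The supremum is over all skew-symmetric $S\in\mathbb R^{n\times n}$ with $\sigma_1/\sigma_2=g$ and all unit $q_0$ with $0<\angle(q_0,\X)<\pi/2$.

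We construct two problems that give the same answers. In the first, $q_0$ is close to the dominant subspace. In the second, the same singular value is only the second largest, and the dominant subspace is nearly orthogonal to $q_0$.

\begin{lemma}\label{two}
Let $\nu$ be a symmetric probability measure on $[-1,1]$ supported on at most $3N+3$ points, including $\pm1$ and at least $N+1$ positive points. Let $g,h>1$ and $0<\eta<1$. If an $N$-product method has finite $\RR(g)$ and $\RR(h)$, then there is a real polynomial $P$ of degree at most $N$ with $P(\mi g)P(\mi gh)\ne0$ and
\begin{equation}\label{twoineq}
\int|P(\mi s)|^2d\nu(s)\le\RR(g)^2|P(\mi g)|^2,\qquad
(1-\eta)|P(\mi g)|^2\le\RR(h)^2|P(\mi gh)|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta_s$ be the measure with mass $1/2$ at each of $\pm s$. Choose distinct positive atoms $s_0,\ldots,s_N$ of $\nu$. Lagrange interpolation at the points $s_j^2$ gives real numbers $f_j$ with $\sum_jf_js_j^{2i}=(gh)^{2i}$ for $0\le i\le N$. Define
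\[
\mu=(1-\eta)\Delta_g+\eta\nu,\qquad \mu'=\mu+w\Big(\Delta_{gh}-\sum_{j=0}^Nf_j\Delta_{s_j}\Big).
\]
For small $w>0$, both are symmetric probability measures, each with between $2N+4$ and $3N+7$ atoms. Their moments agree up to order $2N$.

By symmetry, the Jacobi matrix of $\mu$ has zero diagonal. Call its off-diagonal entries $\beta_l$, and define a skew-symmetric matrix $J$ of the same order by $Je_l=\beta_le_{l+1}-\beta_{l-1}e_{l-1}$, omitting terms out of range. A diagonal unitary similarity fixing $e_1$ takes $J$ to $\mi$ times the Jacobi matrix. Hence, for a real polynomial $P$, the component of $P(J)e_1$ in the invariant subspace for $\pm\mi s$ has squared norm $|P(\mi s)|^2\mu(\{\pm s\})$. Define $J'$ from $\mu'$ in the same way. The entries $\beta_1,\ldots,\beta_N$ depend only on the moments up to order $2N$, so they are common to $J$ and $J'$.

Run the method with any unit vector $q_0=v_1$. When it asks for $Sz_j$, choose a unit vector $v_{j+1}$ orthogonal to $v_1,\ldots,v_j,z_1,\ldots,z_j$, and answer
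\[
\sum_{l=1}^j(v_l^Tz_j)(\beta_lv_{l+1}-\beta_{l-1}v_{l-1}).
\]
After it returns $z$, extend $v_1,\ldots,v_{N+1}$ to $3N+7$ orthonormal vectors, with the new ones orthogonal to $z_1,\ldots,z_N,z$. This is possible since $n\ge4N+8$. Let $U$ and $U'$ consist of as many leading vectors $v_l$ as the orders of $J$ and $J'$, and put $S=UJU^T$ and $S'=U'J'U'^T$.

Since $v_l^Tz_j=0$ for $l>j$, every answer is correct for both $S$ and $S'$. The method therefore returns $z$ on both. The projection of $z$ onto ${\rm span}\{v_1,\ldots,v_{N+1}\}$ equals $P(S)q_0=P(S')q_0$ for one real polynomial $P$ of degree at most $N$. The rest of $z$ is orthogonal to all the $v_l$.

The two largest distinct singular values of $S$ are $g$ and $1$, and those of $S'$ are $gh$ and $g$. As $\RR(g)$ and $\RR(h)$ are finite, $z$ is orthogonal to neither dominant subspace $\X$, $\X'$. Thus $P(\mi g)P(\mi gh)\ne0$, and
\begin{align*}
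\tan^2\angle(q_0,\X)&=\frac\eta{1-\eta},&\tan^2\angle(z,\X)&\ge\frac{\eta\int|P(\mi s)|^2d\nu(s)}{(1-\eta)|P(\mi g)|^2},\\
\tan^2\angle(q_0,\X')&\le\frac1w,&\tan^2\angle(z,\X')&\ge\frac{(1-\eta)|P(\mi g)|^2}{w|P(\mi gh)|^2}.
\end{align*}
These relations give \eqref{twoineq}.
\end{proof}

\begin{theorem}\label{lower}
Let $n\ge4N+8$. Every $N$-product method has the following properties.
\begin{enumerate}
\item $\RR(g)\RR(h)\ge1/T_N(gh)$ for all $g,h>1$ at which $\RR$ is finite.
\item $\RR(g)\ge T_N(g^2)^{-1/2}$ for all $g>1$, even if the method is told $g$.
\item If $\RR(g)=O(g^{-N})$ as $g\to\infty$, then $\RR(h)\ge h^{-N}$ for all $h>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $y=gh$, and let $\pi_0,\ldots,\pi_N$ be the Lagrange basis polynomials for the nodes $s_j=\cos(j\pi/N)$. The sign of $\pi_j(y)$ is $(-1)^j=T_N(s_j)$. With the symmetry of the nodes, this gives $\sum_j|\pi_j(\pm y)|=T_N(y)$. Let $\nu_0$ be the symmetric probability measure with mass $(|\pi_j(y)|+|\pi_j(-y)|)/(2T_N(y))$ at $s_j$. For a real polynomial $P$ of degree at most $N$, interpolation and the Cauchy--Schwarz inequality give
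\[
|P(\mi y)|^2=|P(\pm\mi y)|^2\le T_N(y)\sum_{j=0}^N|\pi_j(\pm y)|\,|P(\mi s_j)|^2.
\]
Averaging over the two signs yields $|P(\mi y)|^2\le T_N(y)^2\int|P(\mi s)|^2d\nu_0(s)$.

Let $\nu_1$ be uniform on the points $\pm j/(N+1)$, $1\le j\le N+1$. Apply Lemma~\ref{two} with $\nu=(1-\eta)\nu_0+\eta\nu_1$. Then
\[
\frac{(1-\eta)|P(\mi y)|^2}{T_N(y)^2}\le\RR(g)^2|P(\mi g)|^2\le\frac{\RR(g)^2\RR(h)^2}{1-\eta}\,|P(\mi y)|^2.
\]
Letting $\eta\to0$ proves item 1. For $h=g$, both matrices in Lemma~\ref{two} have the ratio $g$, so telling it to the method changes nothing. This proves item 2.

For item 3, we may assume $\RR(h)<\infty$. Fix $\eta$, apply Lemma~\ref{two} with $\nu=\nu_1$ for each large $g$, and scale $P$ so that $|P(\mi g)|=g^N$. By the first inequality in \eqref{twoineq}, $\int|P(\mi s)|^2d\nu_1(s)$ stays bounded as $g\to\infty$. Since $\nu_1$ has more than $N$ atoms, the coefficients of $P$ stay bounded. The modulus of its coefficient of degree $N$ therefore tends to one, and $|P(\mi gh)|/|P(\mi g)|\to h^N$. The second inequality gives $\RR(h)\ge\sqrt{1-\eta}\,h^{-N}$, and $\eta$ is arbitrary.
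\end{proof}

\begin{corollary}\label{rate}
Let $N=2k+1\ge7$ and $n\ge4N+8$, and let $\RR_N^*(g)$ be the infimum of $\RR(g)$ over all $N$-product methods. For every $g>1$,
\[
T_N(g^2)^{-1/2}\le\RR_N^*(g)\le g^{-1}\kappa_k(g)\le120g^2\,T_N(g^2)^{-1/2}.
\]
In particular, $\RR_N^*(g)^{1/N}\to(g^2+\sqrt{g^4-1})^{-1/2}$ as $k\to\infty$ with $n\ge4N+8$, and Algorithm~\ref{alg} attains this rate for all $g$ at once.
\end{corollary}

\begin{proof}
The first two inequalities are item 2 of Theorem~\ref{lower} and \eqref{odd}. With $\zeta=\arccosh g^2$ we have $e^\zeta\le2g^2$, and
\[
T_N(g^2)^{1/2}\le\sqrt2\cosh(N\zeta/2)\le\sqrt2\,e^{3\zeta/2}\,T_{k-1}(g^2)\le4g^3\,T_{k-1}(g^2).
\]
Since $\kappa_k(g)\le30/T_{k-1}(g^2)$, the third inequality follows.
\end{proof}

\begin{rem}\label{tradeoff}
The first problem in Lemma~\ref{two} has an initial angle that tends to zero with $\eta$. Suppose that a method has the Chebyshev factor $C/T_N(g)$ at the ratio $g$, merely for all $q_0$ within some fixed small angle of $\X$. The proof of item 1 then gives $\RR(h)\ge T_N(g)/(C\,T_N(gh))$. For $h=g$ and fixed $C$, this exceeds $T_N(g^2)^{-1/2}$ by a factor exponential in $N$. If the assumption holds for all $g$, letting $g\to\infty$ gives $\RR(h)\ge h^{-N}/C$. So the behavior of the Ritz vector in Remark~\ref{ritzslow} is shared, up to the constant $C$, by every method with this local guarantee.
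\end{rem}

\section{A numerical example}\label{exam}
For the convection matrix of order $32768$ in \cite{Zheng}, the reported ratio is $\sigma_2/\sigma_1=0.9964$. Table~\ref{tab} shows the factors for this ratio. The entries are evaluations of the formulas above, not measured errors.

\begin{table}[ht]
\centering
\caption{Uniform contraction factors for $1/g=0.9964$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r|ccc}
\hline
$k$ & SSP: $g^{-2k}$ & SSAR: $\kappa_k(g)$ & Lower bound: $T_{2k+1}(g^2)^{-1/2}$\\
\hline
30 & 0.81 & 0.66 & $3.6\times10^{-2}$\\
50 & 0.70 & 0.14 & $3.3\times10^{-3}$\\
100 & 0.49 & $4.1\times10^{-4}$ & $8.0\times10^{-6}$\\
200 & 0.24 & $2.4\times10^{-9}$ & $4.8\times10^{-11}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{con}
The uniform contraction \eqref{ssp} of the SSP method can be accelerated without spectral information and without further assumptions on the initial vector. Combining the Ritz vectors with alternating signs gives the rate $(g^2+\sqrt{g^4-1})^{-1/2}$ per product, and no deterministic method has a better uniform rate when $n\ge4N+8$.

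We have not optimized the constant $30$ in \eqref{kappa}. The behavior of the SSAR method in finite precision, a lower bound for randomized methods, and a block version for several conjugate pairs remain to be studied.

\begin{thebibliography}{99}
\bibitem{Austin} C. Austin, S. Pollock, and Y. Zhu, \emph{Dynamically accelerating the power iteration with momentum}, arXiv:2403.09618, 2024.
\bibitem{Bakshi} A. Bakshi and S. Narayanan, \emph{Krylov methods are (nearly) optimal for low-rank approximation}, in Proc. FOCS, 2023.
\bibitem{Carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020), pp. 71--120.
\bibitem{DeSa} C. De Sa, B. He, I. Mitliagkas, C. R\'e, and P. Xu, \emph{Accelerated stochastic power iteration}, arXiv:1707.02670, 2017.
\bibitem{Greif} C. Greif, C. C. Paige, D. Titley-Peloquin, and J. M. Varah, \emph{Numerical equivalences among Krylov subspace algorithms for skew-symmetric matrices}, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 1071--1087.
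\bibitem{Huang} J. Huang and Z. Jia, \emph{A skew-symmetric Lanczos bidiagonalization method for computing several largest eigenpairs of a large skew-symmetric matrix}, arXiv:2212.07574, 2022.
\bibitem{Knyazev} A. V. Knyazev, \emph{Convergence rate estimates for iterative methods for a mesh symmetric eigenvalue problem}, Soviet J. Numer. Anal. Math. Modelling, 2 (1987), pp. 371--396.
\bibitem{KS} A. V. Knyazev and A. L. Skorokhodov, \emph{On exact estimates of the convergence rate of the steepest ascent method in the symmetric eigenvalue problem}, Linear Algebra Appl., 154--156 (1991), pp. 245--257.
\bibitem{Li} R.-C. Li, \emph{Sharpness in rates of convergence for the symmetric Lanczos method}, Math. Comp., 79 (2010), pp. 419--435.
\bibitem{Lu} Q. Lu, J. Diakonikolas, and P. Wang, \emph{Parameter-free Riemannian gradient methods for computing both extremal eigenvectors}, arXiv:2612.34026, 2026.
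\bibitem{Nemirovsky} A. S. Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity, 8 (1992), pp. 153--175.
\bibitem{NZ} K. Neymeyr and M. Zhou, \emph{Convergence analysis of restarted Krylov subspace eigensolvers}, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 955--975.
\bibitem{Parlett} B. N. Parlett, \emph{The Symmetric Eigenvalue Problem}, SIAM, Philadelphia, 1998.
\bibitem{Rabbani} T. Rabbani, A. Jain, A. Rajkumar, and F. Huang, \emph{Practical and fast momentum-based power methods}, arXiv:2108.09264, 2021.
\bibitem{Rivlin} T. J. Rivlin, \emph{Chebyshev Polynomials}, 2nd ed., Wiley, New York, 1990.
\bibitem{Saad} Y. Saad, \emph{Numerical Methods for Large Eigenvalue Problems}, revised ed., SIAM, Philadelphia, 2011.
\bibitem{Simchowitz} M. Simchowitz, A. El Alaoui, and B. Recht, \emph{Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, in Proc. STOC, 2018.
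\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., AMS, Providence, 1975.
\bibitem{Zheng} Q. Zheng, \emph{A power-like method for computing the dominant eigenpairs of large scale real skew-symmetric matrices}, arXiv:2409.05048, 2024.
\end{thebibliography}

\end{document}
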